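# Newton's method on Riemannian manifolds: a curvature-free γ-theorem under the one-piece γ-condition

Claude

*Autonomous unpublished manuscript*

Newton's method is studied near a non-degenerate zero of a $C^2$ vector field that satisfies the one-piece γ-condition on a ball of a complete Riemannian manifold. It is proved that the geometric constant in the γ-theorem of Li & Wang (2006, *IMA J. Numer. Anal.*, **26**, 228–251) can be replaced by $8/5$, and that the injectivity radius can be omitted. Within that ball, the curvature-free convergence radius thus grows from $0.0808\ldots/\gamma$ to $0.1916\ldots/\gamma$. The optimal Euclidean radius $0.2192\ldots/\gamma$ is obtained when the sectional curvature is at least $-16\gamma^2$. A smooth Hadamard surface is constructed on which the Euclidean radius fails.

*Keywords*: Newton's method; Riemannian manifold; vector field; convergence ball; the γ-condition.

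## 1. Introduction

A basic question about Newton's method is how close to a zero the initial point must be. Smale's γ-theory answers it for analytic maps in terms of a single invariant (Smale, 1986), and the γ-condition of Wang & Han (1997) carries the theory over to $C^2$ maps. In a Banach space, the optimal radius of the convergence ball is $u_E/\gamma$ (cf. Wang, 2000), where
$$u_E=\frac{5-\sqrt{17}}{4}=0.219223\ldots.$$

Dedieu *et al.* (2003) transferred Smale's theory to analytic Riemannian manifolds, and Li & Wang (2006) treated $C^2$ vector fields under γ-conditions. Two geometric quantities enter their results. One is the injectivity radius $\mathbf r_{p^*}$ at the zero $p^*$. The other is
$$K_{p^*}=\sup\frac{d(\exp_q w,\exp_q v)}{\|w-v\|}\geqslant 1,$$
where $d(q,p^*)<\mathbf r_{p^*}$, $w\ne v$ and $\|v\|,\|w-v\|\leqslant\mathbf r_{p^*}$.

Let $X$ be a $C^2$ vector field with $X(p^*)=0$ and $\mathrm DX(p^*)$ invertible, and put $\psi(u)=1-4u+2u^2$. Theorems 3.1 and 5.1 of Li & Wang (2006) give the following; the terminology is recalled in Section 2.

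THEOREM 1.1 Let
$$r=\min\left\{\mathbf r_{p^*},\ \frac{K_{p^*}+4-\sqrt{K_{p^*}^2+8K_{p^*}+8}}{4\gamma}\right\}.$$
Under the one-piece γ-condition at $p^*$ in $\mathbf B(p^*,r)$, the Newton sequence from any $p_0\in\mathbf B(p^*,r)$ satisfies
$$d(p_n,p^*)\leqslant\lambda^{2^n-1}d(p_0,p^*),\qquad \lambda=\frac{K_{p^*}\gamma\, d(p_0,p^*)}{\psi(\gamma\, d(p_0,p^*))}<1.$$

THEOREM 1.2 Under the three-piece γ-condition at $p^*$ in the ball of radius $\min\{\mathbf r_{p^*},(2-\sqrt2)/(2\gamma)\}$, the Newton sequence converges quadratically to $p^*$ whenever
$$d(p_0,p^*)<\min\left\{0.305332\ldots\,\mathbf r_{p^*},\ \frac{0.080851\ldots}{\gamma}\right\}.\tag{1.1}$$

Theorem 1.1 deteriorates as $K_{p^*}$ grows, and it says nothing on hyperbolic space, where $K_{p^*}=\infty$. Its extensions to majorant conditions (Ferreira & Silva, 2012; Bittencourt & Ferreira, 2013) retain both $K_{p^*}$ and $\mathbf r_{p^*}$.

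Theorem 1.2 avoids $K_{p^*}$ by applying the α-theorem at $p_0$. The semilocal theory was developed further by Alvarez *et al.* (2008) and Li & Wang (2008), and Wang (2011) obtained curvature-independent convergence balls for sections under generalized Lipschitz conditions. As far as we know, the existing curvature-free radii all come from checking a criterion of Kantorovich or Smale type at $p_0$. That route cannot reach $0.11/\gamma$ (see Remark 3.1).

In this paper we instead follow the Newton vector field along the geodesic of a single step. We prove that, on every complete Riemannian manifold, Theorem 1.1 holds with $K_{p^*}$ replaced by $8/5$ and with $\mathbf r_{p^*}$ omitted (Theorem 3.1). Thus, under the one-piece γ-condition in $\mathbf B(p^*,r)$ alone, (1.1) is replaced by
$$d(p_0,p^*)<\min\left\{r,\frac{u_1}{\gamma}\right\},\qquad u_1=\frac{14-\sqrt{146}}{10}=0.191695\ldots.\tag{1.2}$$

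If the sectional curvature is at least $-16\gamma^2$, then $8/5$ and $u_1$ can be replaced by the Euclidean values $1$ and $u_E$ (Theorem 4.1). Without a curvature assumption this is false (Theorem 5.1). Hence the largest constant $u_*$ that can stand in (1.2) for all complete manifolds satisfies
$$u_1\leqslant u_*<u_E.\tag{1.3}$$
In particular, $u_1>0.87\,u_*$. We do not determine $u_*$ exactly.

## 2. Notions and preliminaries

Throughout, $M$ is a connected, complete, finite-dimensional Riemannian manifold with distance $d$ and Levi-Civita connection $\nabla$, and $\mathbf B(p,r)$ is an open metric ball. For a $C^2$ vector field $X$, we use the tensors
$$\mathrm DX\,v=\nabla_vX,\qquad \mathrm D^2X(w,v)=(\nabla_w\mathrm DX)v.$$
Multilinear maps carry their operator norms. The symbol $P_{p,q}$ denotes parallel transport from $q$ to $p$ along a minimizing geodesic.

On the open set where $\mathrm DX$ is invertible, define the $C^1$ vector field $N=\mathrm DX^{-1}X$. Newton's method is
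$$p_{n+1}=\exp_{p_n}(-N(p_n)),\qquad n=0,1,\ldots.\tag{2.1}$$
Differentiating $\mathrm DX\,N=X$ gives the familiar identity
$$\nabla_wN=w-\mathrm DX^{-1}\mathrm D^2X(w,N).\tag{2.2}$$

We always assume that $X(p^*)=0$, that $\mathrm DX(p^*)$ is invertible, and that $\gamma,r>0$ satisfy $\gamma r\leqslant1$.

DEFINITION 2.1 (Li & Wang, 2006) The field $X$ satisfies the *$k$-piece γ-condition* at $q_0=p^*$ in $\mathbf B(p^*,r)$ if
$$\|\mathrm DX(p^*)^{-1}P_{q_0,q_1}\cdots P_{q_{k-1},q_k}\mathrm D^2X(q_k)\|\leqslant\frac{2\gamma}{(1-\gamma l)^3}$$
for every chain of $k$ minimizing geodesics with total length $l=\sum_{i=1}^kd(q_{i-1},q_i)<r$.

The case $k=1$ is the weakest. Multiplying the metric by $\gamma^2$ leaves $\nabla$ and (2.1) unchanged. It multiplies distances by $\gamma$, divides sectional curvatures by $\gamma^2$, and turns the γ-condition into the same condition with $\gamma=1$. We use this normalization in the proofs of Sections 2–4.

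For $0\leqslant t<1$, let
$$f(t)=t-\frac{t^2}{1-t},\qquad L(t)=-f''(t)=\frac2{(1-t)^3}.$$
On $[0,1-\frac{\sqrt2}2)$ we have $f'(t)=\psi(t)/(1-t)^2>0$. There we define the increasing functions
$$\omega=\frac{L}{f'},\qquad \varepsilon(t)=\frac{t^2}{\psi(t)},\qquad b(t)=\frac{f(t)}{f'(t)}=t+\varepsilon(t).$$
Differentiating $f/f'$ shows that
$$\varepsilon'(t)=\omega(t)b(t)=\frac{2t(1-2t)}{\psi(t)^2}.\tag{2.3}$$

The last estimate in the following lemma is (3.8) of Li & Wang (2006). We shall need its relative form (2.5).

LEMMA 2.1 Suppose that the one-piece γ-condition holds in $\mathbf B(p^*,r)$ with $\gamma=1$, and let $0<\rho=d(q,p^*)<\min\{r,1-\frac{\sqrt2}2\}$. Let $\theta\in T_qM$ be the final velocity of a unit-speed minimizing geodesic from $p^*$ to $q$. Then $\mathrm DX(q)$ is invertible, and
$$\|\mathrm DX(q)^{-1}\mathrm D^2X(q)\|\leqslant\omega(\rho),\tag{2.4}$$
$$\|N(q)-\rho\theta\|\leqslant\frac{\varepsilon(\rho)}{b(\rho)}\|N(q)\|.\tag{2.5}$$
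Consequently,
$$0<\|N(q)\|\leqslant b(\rho),\qquad\|N(q)-\rho\theta\|\leqslant\varepsilon(\rho).\tag{2.6}$$

*Proof.* Let $\sigma$ be the geodesic, let $\theta_0=\sigma'(0)$, and let $P_s$ be parallel transport along $\sigma$ from $p^*$ to $\sigma(s)$. Set
$$G(s)=\mathrm DX(p^*)^{-1}P_s^{-1}\mathrm DX(\sigma(s))P_s,\qquad H=\int_0^\rho G(s)\,\mathrm ds.$$
Then $G(0)=I$ and $\|G'(s)\|\leqslant L(s)$, so
$$\|G(s)-G(t)\|\leqslant f'(s)-f'(t),\qquad 0\leqslant s\leqslant t\leqslant\rho.\tag{2.7}$$
By the Banach lemma, $G(\rho)$ is invertible and $\|G(\rho)^{-1}\|\leqslant1/f'(\rho)$. Together with the γ-condition, this gives (2.4).

Integrating (2.7), we obtain
$$\|H-\rho I\|\leqslant\rho-f(\rho),\qquad\|H-\rho G(\rho)\|\leqslant f(\rho)-\rho f'(\rho).$$
The first inequality gives $\|H^{-1}\|\leqslant1/f(\rho)$. Let $v=P_\rho^{-1}N(q)$. Since $X(p^*)=0$,
$$G(\rho)v=\mathrm DX(p^*)^{-1}P_\rho^{-1}X(q)=H\theta_0.$$
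Hence $H(v-\rho\theta_0)=(H-\rho G(\rho))v$, and therefore
$$\|v-\rho\theta_0\|\leqslant\left(1-\frac{\rho}{b(\rho)}\right)\|v\|.$$
This is (2.5). It excludes $v=0$, and it implies $\|v\|\leqslant\rho+(1-\rho/b(\rho))\|v\|$. Thus (2.6) follows. □

## 3. Generalized γ-theory without curvature assumptions

Until Theorem 3.1, assume the one-piece γ-condition in $\mathbf B(p^*,r)$ with $\gamma=1$. The number $u_1$ in (1.2) is the smaller root of $8u=5\psi(u)$. Put $r_1=\min\{r,u_1\}$, and fix $p\in M$ with
$$0<u=d(p,p^*)<r_1.$$

Let $\beta=\|N(p)\|$. The Newton step from $p$ is the unit-speed geodesic
$$c(s)=\exp_p(-sN(p)/\beta),\qquad0\leqslant s\leqslant\beta,$$
which need not be minimizing. Define
$$\rho(s)=d(c(s),p^*),\qquad\tau(s)=\beta-s,\qquad\ell=\rho+\tau.$$
Since $\rho$ is 1-Lipschitz, $\ell$ is non-increasing. Its final value $\ell(\beta)=\rho(\beta)$ is the distance to be estimated. As long as $\rho<r_1$, define also
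$$Y=N(c)+\tau c',\qquad y=\|Y\|,\qquad z=y+\varepsilon(\rho).$$
These functions are locally Lipschitz, with $Y(0)=0$ and $z(0)=\varepsilon(u)$.

The next lemma takes the place of a comparison theorem.

LEMMA 3.1 Almost everywhere on any interval where $\rho<r_1$,
$$2\rho\tau\,\ell'\leqslant z^2-\ell^2\tag{3.1}$$
and
$$2\rho\tau\,z'\leqslant\varepsilon'(\rho)\,y^2.\tag{3.2}$$

*Proof.* The geodesic $c$ meets $p^*$ at most finitely many times. It therefore suffices to consider $s\in(0,\beta)$ at which $\rho>0$ and both $\rho$ and $y$ are differentiable.

Choose $\theta$ at $c(s)$ as in Lemma 2.1. Vary the minimizing geodesic so that its endpoint moves along $c$. The lengths of the varied curves form a smooth upper bound for $\rho$, with equality at $s$. The first variation formula then gives $\rho'=\langle\theta,c'\rangle$. Hence
$$\|\rho\theta+\tau c'\|^2=\rho^2+\tau^2+2\rho\tau\rho'=\ell^2+2\rho\tau\ell'.$$
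By (2.6), the vector $\rho\theta+\tau c'=Y-(N-\rho\theta)$ has norm at most $z$. This proves (3.1).

Write $\nu=\|N(c(s))\|$, and evaluate $\omega,b,\varepsilon$ at $\rho$. By (2.2), $\nabla_{c'}Y=-\mathrm DX^{-1}\mathrm D^2X(c',N)$. So $y'\leqslant\omega\nu$ by (2.4). By (2.5),
$$\rho\rho'\leqslant\langle N,c'\rangle+\frac{\varepsilon}{b}\,\nu.$$
Using (2.3) and $b=\rho+\varepsilon$, we get
$$z'\leqslant\omega\nu+\varepsilon'(\rho)\rho'=\frac{\varepsilon'(\rho)}{\rho}\left(\frac{\rho}{b}\,\nu+\rho\rho'\right)\leqslant\frac{\varepsilon'(\rho)}\rho\big(\nu+\langle N,c'\rangle\big).$$
Finally, $y^2=(\nu-\tau)^2+2\tau(\nu+\langle N,c'\rangle)$, and (3.2) follows. □

To integrate these inequalities, set
$$\varepsilon_0=\varepsilon(u),\qquad R=\tfrac85\varepsilon_0,\qquad x=\tfrac{25}3\varepsilon_0,\qquad g=\frac{3+7x}{15}.$$
Since $u<u_1<0.192$, we have $R<u$ and $\varepsilon_0<0.12$. Thus $0<x<1$ and $\frac15<g<\frac23$. Let
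$$\Phi(t)=1+g(1-t)+\tfrac14(1-g)(1-t^4),\qquad0\leqslant t\leqslant1.$$
Then $-\Phi'(t)=g+(1-g)t^3\in(0,1]$, so
$$1<\Phi(t)\leqslant2-t,\qquad 0\leqslant t<1.\tag{3.3}$$

LEMMA 3.2 The following inequalities hold for real numbers $\rho,z,t$.

(i) If $0\leqslant\rho\leqslant u$ and $z\geqslant\varepsilon_0$, then $\varepsilon'(\rho)(z-\varepsilon(\rho))^2\leqslant gz^3/R$.

(ii) If $\varepsilon_0/(2u+\varepsilon_0)\leqslant t\leqslant1$, then $\Phi(t)<8/5$.

(iii) If $0\leqslant t\leqslant1$, then $-\Phi'(t)\left(1-t^2+\dfrac{gt}{2-t}\right)\geqslant g$.

*Proof.* (i) We first show that
$$\varepsilon'(t)\leqslant20\,\varepsilon(t)+\tfrac3{25},\qquad0\leqslant t\leqslant0.192.\tag{3.4}$$
After multiplication by $25\psi(t)^2$, this becomes
$$Q(t):=3-74t+660t^2-2048t^3+1012t^4\geqslant0.$$
Polynomial division gives $Q(t)=Q(0.192)+(0.192-t)Q_1(t)$, where $Q(0.192)=0.00198\ldots>0$ and
$$Q_1(t)=15.614649344-304.090368\,t+1853.696\,t^2-1012\,t^3.$$
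On $[0,0.192]$ we have $Q_1(t)\geqslant15-305t+1659t^2$. This quadratic is positive because $305^2<60\cdot1659$. So (3.4) holds.

Now put $a=\varepsilon(\rho)/z\in[0,1]$. By (3.4) and $z\geqslant\varepsilon_0$,
$$\frac{R\,\varepsilon'(\rho)(z-\varepsilon(\rho))^2}{z^3}\leqslant\frac85\left(20a\varepsilon_0+\frac3{25}\right)(1-a)^2=\frac{24}{125}\big[(1-x)+x(20a+1)\big](1-a)^2.$$
The maximum of $(20a+1)(1-a)^2$ on $[0,1]$ is $3.43$, attained at $a=0.3$. The right-hand side is therefore at most
$$0.192(1-x)+0.65856\,x\leqslant\tfrac15(1-x)+\tfrac23x=g.$$

(ii) Since $2u+\varepsilon_0<0.504$, we have $t\geqslant5x/21$. The polynomial $(3+7x)(63-20x)$ increases on $[0,1]$. Hence
$$\Phi(t)\leqslant\frac54+g\left(\frac34-t\right)\leqslant\frac54+\frac{(3+7x)(63-20x)}{1260}\leqslant\frac54+\frac{430}{1260}<\frac85.$$

(iii) The left-hand side minus $g$ equals
$$\frac{t(1-t)}{2-t}\Big\{(1-t)(1+2t)(t-g)^2+t^2\big[(1+g)t^2-5gt+3g^2-g+1\big]\Big\}.$$
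The quadratic in square brackets has discriminant $17g^2-12g^3-4$. This increases with $g$ on $[0,\frac23]$ and vanishes at $g=\frac23$. Hence the quadratic is non-negative. □

PROPOSITION 3.1 We have $d(c(\beta),p^*)\leqslant\frac85\,\varepsilon(u)$.

*Proof.* Suppose that $\rho(\beta)>R$. Then $\ell>R$ throughout $[0,\beta]$.

We first show that $z$ reaches $R$ while $\rho\leqslant u$. Let $s_1>0$ be the supremum of those $s\leqslant\beta$ for which $\rho<r_1$ and $z<R$ on $[0,s]$. Inequality (3.1) can be written as
$$2\rho\tau\rho'\leqslant z^2-\rho^2-\tau^2.$$
As $R<u$, it gives $\rho'<0$ at almost every point of $[0,s_1)$ where $\rho>u$. Since $\rho(0)=u$, it follows that $\rho\leqslant u<r_1$ on $[0,s_1]$. In particular, $z$ is defined and continuous near $s_1$, and $z(s_1)\leqslant R$.

If $s_1=\beta$, then $Y(\beta)=N(c(\beta))$, and (2.6) gives $\rho(\beta)\leqslant z(\beta)\leqslant R$, contrary to our assumption. So $s_1<\beta$, and $z(s_1)=R$.

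Let $s_0$ be the last point of $[0,s_1]$ at which $z=\varepsilon_0$. On $[s_0,s_1]$ we have $\varepsilon_0\leqslant z\leqslant R<\ell$. Lemma 3.1 and Lemma 3.2(i) give, almost everywhere on this interval,
$$(\ell^2-z^2)z'\leqslant\varepsilon'(\rho)y^2\,\frac{\ell^2-z^2}{2\rho\tau}\leqslant-\frac{gz^3}R\,\ell'.\tag{3.5}$$
Introduce the Lipschitz functions $t=z/\ell\in(0,1)$ and $W=R/z\geqslant1$. They satisfy
$$\frac{z'}z=-\frac{W'}W,\qquad-\frac{\ell'}\ell=\frac{t'}t+\frac{W'}W.$$
Dividing (3.5) by $\ell^2z$ and substituting, we obtain
$$-\left(1-t^2+\frac{gt}W\right)W'\leqslant g\,t'.\tag{3.6}$$

Let $V=W-\Phi(t)$. We claim that $V'\geqslant0$ at almost every point where $V\leqslant0$. At such a point, $W\leqslant2-t$ by (3.3). If $t'\geqslant0$, then (3.6) and Lemma 3.2(iii) give $W'\geqslant\Phi'(t)t'$. If $t'<0$, we use instead that $Wt=R/\ell$ is non-decreasing, which gives
$$W'\geqslant-\frac Wt\,t'\geqslant-t'\geqslant\Phi'(t)t'.$$
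This proves the claim.

By (2.6), $\ell(s_0)\leqslant\ell(0)=u+\beta\leqslant2u+\varepsilon_0$. Also $W(s_0)=8/5$, so $V(s_0)>0$ by Lemma 3.2(ii). The claim now implies that $V\geqslant0$ on $[s_0,s_1]$. However, $W(s_1)=1$ and $t(s_1)<1$, so $V(s_1)<0$ by (3.3). This contradiction completes the proof. □

We now return to arbitrary $\gamma$ and state the main result.

THEOREM 3.1 Let $M$ be a complete Riemannian manifold, and let $X$ be a $C^2$ vector field with $X(p^*)=0$ and $\mathrm DX(p^*)$ invertible. Assume the one-piece γ-condition at $p^*$ in $\mathbf B(p^*,r)$. If
$$d(p_0,p^*)<\min\left\{r,\ \frac{14-\sqrt{146}}{10\gamma}\right\},$$
then all the iterates (2.1) exist, and
$$d(p_n,p^*)\leqslant\lambda^{2^n-1}d(p_0,p^*),\qquad n=0,1,\ldots,\tag{3.7}$$
where
$$\lambda=\frac85\cdot\frac{\gamma\,d(p_0,p^*)}{\psi(\gamma\,d(p_0,p^*))}<1.$$

*Proof.* Normalize $\gamma=1$ and write $d_n=d(p_n,p^*)$. The definition of $u_1$ gives $\lambda<1$. Suppose that $p_n$ exists and satisfies (3.7), so that $d_n\leqslant d_0$. If $d_n=0$, then $p_{n+1}=p^*$. Otherwise $p_{n+1}$ exists by Lemma 2.1. Since $\psi$ decreases, Proposition 3.1 gives
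$$d_{n+1}\leqslant\frac{8d_n^2}{5\psi(d_n)}\leqslant\frac{8d_0}{5\psi(d_0)}\,\lambda^{2^{n+1}-2}d_0=\lambda^{2^{n+1}-1}d_0.$$
The result follows by induction. □

Solving $\lambda\leqslant\frac12$ yields an estimate in Smale's form.

COROLLARY 3.1 In Theorem 3.1, if
$$\gamma\,d(p_0,p^*)\leqslant\frac{18-\sqrt{274}}{10}=0.144705\ldots,$$
then (3.7) holds with $\lambda=\frac12$.

REMARK 3.1 Both Kantorovich's criterion and the α-criterion at $p_0$ imply
$$\|N(p_0)\|\,\|\mathrm DX(p_0)^{-1}\mathrm D^2X(p_0)\|\leqslant\tfrac12.$$
Take $M=\mathbb R$ and $X=f$ on $[-\frac12,\frac12]$, so that $p^*=0$ and $\gamma=1$. At $p_0=u$ the product is $\varepsilon'(u)$, and $\varepsilon'(0.11)>\frac12$. Thus Theorem 3.1 covers initial points at which both criteria fail.

## 4. Generalized γ-theory under a lower curvature bound

Dedieu *et al.* (2003) observed that $K_{p^*}=1$ in non-negative curvature. The relative estimate (2.5) leaves enough room to absorb a definite amount of negative curvature as well.

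We use the hinge form of Toponogov's theorem (Cheeger & Ebin, 1975, Theorem 2.2). Let $M$ be complete with sectional curvature at least $-k^2$, where $k>0$. Suppose that two geodesics of lengths $u$ and $\beta$ leave a point at angle $\alpha$, and that the first is minimizing. Then the distance $d_1$ between their endpoints satisfies
$$\cosh (kd_1)\leqslant\cosh (k(\beta-u))+\sinh (ku)\sinh (k\beta)(1-\cos\alpha).\tag{4.1}$$

THEOREM 4.1 Assume the one-piece γ-condition at the non-degenerate zero $p^*$ in $\mathbf B(p^*,r)$. Assume also that the sectional curvature of $M$ is everywhere at least $-16\gamma^2$. If $d(p_0,p^*)<\min\{r,u_E/\gamma\}$, then all the iterates (2.1) exist, and (3.7) holds with
$$\lambda=\frac{\gamma\,d(p_0,p^*)}{\psi(\gamma\,d(p_0,p^*))}<1.$$

*Proof.* Normalize $\gamma=1$, and let $0<u=d(p,p^*)<\min\{r,u_E\}$. Write $\varepsilon=\varepsilon(u)$, $b=b(u)$ and $\beta=\|N(p)\|$. Since $u_E$ is the smaller root of $u=\psi(u)$, the ratio $m=\varepsilon/u=u/\psi(u)$ lies in $(0,1)$. By the induction used for Theorem 3.1, it suffices to show that $d_1=d(\exp_p(-N(p)),p^*)$ is at most $\varepsilon$.

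Let $\alpha$ be the angle between $N(p)$ and $\theta$. By (2.6), $|\beta-u|\leqslant\varepsilon$. By (2.5),
$$\begin{aligned}2u\beta(1-\cos\alpha)&\leqslant\frac{\varepsilon^2\beta^2}{b^2}-(\beta-u)^2\\&=\frac ub(b-\beta)\left(\frac{\varepsilon\beta}b+\beta-u\right)\leqslant\frac ub\big(\varepsilon^2-(\beta-u)^2\big).\end{aligned}\tag{4.2}$$
Next,
$$u^2+b^2=m\big(2u\psi(u)+2u^2+mu^2\big)\leqslant m(2u-5u^2+4u^3)\leqslant\frac m4,$$
because the cubic increases on $[0,\frac14]$ and equals $\frac14$ at $\frac14$. Using $\sinh t\leqslant t\,\mathrm e^{t^2/6}$ for $t\geqslant0$, together with $\beta\leqslant b$, we get
$$\frac{\sinh(4u)\sinh(4\beta)}{16u\beta}\leqslant\mathrm e^{2m/3}\leqslant2^m\leqslant1+m=\frac bu.\tag{4.3}$$
Now (4.1) with $k=4$, (4.2) and (4.3) give
$$\cosh(4d_1)\leqslant\cosh(4(\beta-u))+8\big(\varepsilon^2-(\beta-u)^2\big)\leqslant\cosh(4\varepsilon).$$
The last step holds because $\cosh t-t^2/2$ increases with $|t|$. Hence $d_1\leqslant\varepsilon$. □

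REMARK 4.1 The constant $u_E$ in Theorem 4.1 is optimal, by a smoothed form of the usual example on $\mathbb R$. Let $X$ be odd, with $X'(0)=1$ and $X''(t)=-\min\{1,t/\eta\}L(t)$ on $[0,\frac12]$. As $\eta\to0$, $X\to f$ in $C^1[0,\frac12]$. Since $b(t)-2t$ changes sign at $u_E$, there are Newton cycles $\{t_\eta,-t_\eta\}$ with $t_\eta\to u_E$.

## 5. Failure of the Euclidean radius

We now show that the curvature assumption in Theorem 4.1 cannot be omitted. The construction twists a field by an angle of order $\delta$. This increases $\gamma$ by $O(\delta^2)$, while negative curvature near the zero increases the overshoot of the Newton step by an amount of order at least $\delta^2\log(1/\delta)$.

For $\Lambda=(\Lambda_0,\ldots,\Lambda_3)\in\mathbb C^4$, define the norm
$$\|\Lambda\|_*=\sup\big|\Lambda_0x_1y_1+\mathrm i\Lambda_1x_1y_2+\mathrm i\Lambda_2x_2y_1+\Lambda_3x_2y_2\big|,$$
where $x,y$ range over unit vectors of $\mathbb R^2$. By the Cauchy–Schwarz inequality, it is at most the Euclidean norm $|\Lambda|$. For $\mu\in\mathbb R^3$, put
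$$\Delta(\mu)=1-\mu_1^2-\mu_2^2-\mu_3^2-2\mu_1\mu_2\mu_3,$$
and let $\mathcal E=\{\mu\in(-1,1)^3:\Delta(\mu)>0\}$.

LEMMA 5.1 For each compact set $\mathcal K\subset\mathcal E$, there is a constant $C$ such that
$$\|(1,\mu)+\mathrm i\xi\|_*\leqslant1+C|\xi|^2\qquad\text{for all }\mu\in\mathcal K,\ \xi\in\mathbb R^4.$$

*Proof.* Let $\mu\in\mathcal E$ and $\Lambda=(1,\mu)$. For a fixed unit vector $x$, the real-linear map of $y$ in the definition of $\|\Lambda\|_*$ has matrix
$$\begin{pmatrix}x_1&\mu_3x_2\\ \mu_2x_2&\mu_1x_1\end{pmatrix}.$$
Computing its determinant and Frobenius norm, we find that its singular values satisfy $\sigma_1\sigma_2<1$ and
$$(1-\sigma_1^2)(1-\sigma_2^2)=x_1^2x_2^2\,\Delta(\mu)+x_2^4(1-\mu_2^2)(1-\mu_3^2)\geqslant0.$$
Hence $\|(1,\mu)\|_*\leqslant1$.

Choose $\eta\in(0,1)$ such that $\mu/(1-\eta)\in\mathcal E$ for all $\mu\in\mathcal K$. Then
$$\|(1,\mu)+\mathrm i\xi\|_*\leqslant\|(1-\eta,\mu)\|_*+|(\eta,0,0,0)+\mathrm i\xi|\leqslant1-\eta+\sqrt{\eta^2+|\xi|^2}\leqslant1+\frac{|\xi|^2}{2\eta}.\qquad\square$$

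THEOREM 5.1 There exist a smooth, complete, simply connected surface of non-positive curvature, a smooth vector field $X$ on it with a non-degenerate zero $p^*$, a number $\gamma>0$ and a point $p_0$ with the following properties.

(i) For every $k$, $X$ satisfies the $k$-piece γ-condition at $p^*$ in $\mathbf B(p^*,1/(2\gamma))$.

(ii) $0<\gamma\,d(p_0,p^*)<u_E$.

(iii) All the iterates (2.1) exist, and $d(p_n,p^*)=d(p_0,p^*)$ for every $n$.

*Proof.* *Step 1: a family of surfaces and fields.* In polar coordinates about $p^*=0$, give $\mathbb R^2$ the metric $\mathrm d\rho^2+w(\rho)^2\mathrm d\varphi^2$. Then $d(\cdot,p^*)=\rho$. Identify tangent vectors with complex numbers through the frame $e_1=\partial_\rho$, $e_2=w^{-1}\partial_\varphi$. In this notation,
$$\nabla_{e_1}Z=\partial_\rho Z,\qquad\nabla_{e_2}Z=w^{-1}(\partial_\varphi Z+\mathrm iw'Z).$$
Let $\Theta$ be the pointwise isometry $\Theta Z=\overline Z\mathrm e^{-2\mathrm i\varphi}$, and put $a=(2-w')/w$ and $h=w'/w$. For a complex function $U(\rho)$, we have $\nabla_{e_1}\Theta U=\Theta U'$ and $\nabla_{e_2}\Theta U=\Theta(\mathrm iaU)$. So the field $X=\Theta F(\rho)$ satisfies
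$$\mathrm DX\,e_1=\Theta F',\qquad\mathrm DX\,e_2=\Theta(\mathrm iaF).\tag{5.1}$$
Using $\nabla_{e_2}e_1=he_2$ and $\nabla_{e_2}e_2=-he_1$, we obtain
$$\begin{aligned}\mathrm D^2X(e_1,e_1)&=\Theta F'',&\mathrm D^2X(e_1,e_2)&=\Theta(\mathrm i(aF)'),\\ \mathrm D^2X(e_2,e_1)&=\Theta(\mathrm ia(F'-hF)),&\mathrm D^2X(e_2,e_2)&=\Theta(hF'-a^2F).\end{aligned}$$
Therefore $\|\mathrm D^2X\|=\|\Lambda(w,F)\|_*$, where
$$\Lambda(w,F)=-\big(F'',\ (aF)',\ a(F'-hF),\ hF'-a^2F\big).\tag{5.2}$$

*Step 2: a model that is singular at the origin.* Take $w_\kappa=\rho+\kappa\rho^2/2$ and $F=f$. Then
$$\rho a=\frac{1-\kappa\rho}{1+\kappa\rho/2},\qquad\rho h=\frac{1+\kappa\rho}{1+\kappa\rho/2}.$$
Write $\Lambda(w_\kappa,f)=L(\rho)(1,\mu(\rho,\kappa))$. By (5.2), $\mu$ extends smoothly to $[0,\frac12]\times[0,1]$, with
$$\mu(\rho,0)=\frac{1-\rho}2(1,1,1),\qquad\mu(0,\kappa)=\left(\frac12+\frac{3\kappa}4,\ \frac12+\frac\kappa4,\ \frac12-\frac{7\kappa}4\right).$$
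Hence
$$\Delta(\mu(\rho,0))=\frac{\rho(3-\rho)^2}4,\qquad\frac{\partial}{\partial\kappa}\Delta(\mu(0,\kappa))\Big|_{\kappa=0}=\frac98.$$
It follows that $\mu(\rho,\kappa)\in\mathcal E$ for all $\rho\in[0,\frac12]$ when $\kappa>0$ is small. Indeed, near $\rho=0$ the positive $\kappa$-derivative applies, and elsewhere continuity suffices. Fix such a $\kappa<1$.

*Step 3: twisting and smoothing.* Fix a smooth real function $j$ with $j=0$ on $[0,\frac1{10}]$ and $j'=1$ on $[\frac15,\frac14]$. Fix also a smooth non-decreasing function $\chi$ that is $0$ on $(-\infty,-1]$, is $1$ on $[0,\infty)$, is convex on $(-\infty,-\frac12]$, and has $\chi(-\frac12)>0$.

For small $\delta>0$, set
$$\zeta(\rho)=\chi\big(\delta^2\log(\rho/\delta^2)\big),\qquad w=\rho+\frac{\kappa\zeta\rho^2}2,\qquad F=\left(\rho-\frac{\zeta\rho^2}{1-\rho}\right)\mathrm e^{\mathrm i\delta j(\rho)}.$$
The formula for $F$ is used on $[0,\frac12]$, and $F$ is extended smoothly beyond. All implied constants below are independent of $\delta$.

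Since $\zeta=0$ near the origin, the metric is Euclidean there, and $X(x_1,x_2)=(x_1,-x_2)$ in Cartesian coordinates. So the metric and the field are smooth, the metric is complete, and $\mathrm DX(p^*)$ is an isometry. For small $\delta$, the choice of $\chi$ gives
$$w''=\kappa\left(\chi+\tfrac32\delta^2\chi'+\tfrac12\delta^4\chi''\right)\geqslant0.$$
The curvature $-w''/w$ is therefore non-positive.

On $[\delta^2,\frac12]$ we have $w=w_\kappa$ and $F=f\mathrm e^{\mathrm i\delta j}$. Expression (5.2) is linear in $F$ with real coefficients, and $j$ vanishes on $[0,\frac1{10}]$. Thus
$$\Lambda(w,F)=L(\rho)\big((1,\mu(\rho,\kappa))+\mathrm i\delta\xi(\rho)\big)+O(\delta^2),$$
where $\xi$ is real and bounded. Lemma 5.1 gives $\|\Lambda(w,F)\|_*\leqslant(1+O(\delta^2))L(\rho)$ on this interval.

On $(0,\delta^2]$, both $\rho\zeta'$ and $\rho^2\zeta''$ are $O(\delta^2)$. Consequently,
$$\rho a\simeq1-\tfrac32\kappa\zeta\rho,\qquad\rho h\simeq1+\tfrac12\kappa\zeta\rho,\qquad F/\rho\simeq1-\zeta\rho,\qquad F'\simeq1-2\zeta\rho,$$
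where $\simeq$ means that the difference is $O(\delta^2\rho)$ and has derivative $O(\delta^2)$. Since $(\zeta\rho)'=\zeta+O(\delta^2)$, substitution in (5.2) gives
$$\Lambda(w,F)=2\zeta\,(1,\mu(0,\kappa))+O(\delta^2).$$
Its norm is at most $2+O(\delta^2)$.

Hence there is a constant $C>0$ such that, with $\gamma=1+C\delta^2$,
$$\|\mathrm D^2X\|\leqslant\gamma L(\rho)\leqslant\frac{2\gamma}{(1-\gamma\rho)^3},\qquad0\leqslant\rho\leqslant\tfrac12.$$
Parallel transports and $\mathrm DX(p^*)$ are isometries, and every chain from $p^*$ to $q$ has length at least $\rho(q)$. This proves (i).

*Step 4: an invariant circle.* Consider a point with $\rho=u\in[\frac15,\frac14]$. There $a>0$ and $F'/F=1/b(u)+\mathrm i\delta$. By (5.1), $\mathrm DX$ is invertible, and
$$N=b(u)\left(e_1-\frac\delta a\,e_2\right),\qquad\beta(u):=\|N\|=b(u)\sqrt{1+\delta^2/a^2}\geqslant b(u).$$
The Newton geodesic starts inwards. By Clairaut's relation, it satisfies $(\rho')^2=1-J^2/w(\rho)^2$, where
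$$J=\frac{\delta\,w(u)}{\sqrt{a(u)^2+\delta^2}}.$$
The ratio $J/\delta$ is bounded above and below by positive constants. For small $\delta$ we have $J>w(\delta^2)$, so the geodesic stays in the region where $w=w_\kappa$. In that region, $w'=\sqrt{1+2\kappa w}$.

The geodesic descends to the circle $w=J$ and then returns to $\rho=u$, after a total length $T(u)$. Put $m(t)=(1+2\kappa t)^{-1/2}$. The substitution $t=\sqrt{w^2-J^2}$ gives
$$T(u)=2\int_0^{\sqrt{w(u)^2-J^2}}m\big(\sqrt{t^2+J^2}\big)\,\mathrm dt,\qquad\text{while}\qquad2u=2\int_0^{w(u)}m(t)\,\mathrm dt.$$
Thus $T$ is continuous in $u$, and $T(u)\to2u$ as $\delta\to0$.

On bounded intervals, $-m'$ has a positive lower bound. Also, $\sqrt{t^2+J^2}-t\geqslant J^2/(3t)$ for $t\geqslant J$. Hence there are $c_1,c_2>0$ such that, for small $\delta$ and all $u\in[\frac15,\frac14]$,
$$2u-T(u)\geqslant c_1J^2\log\frac{w(u)}J\geqslant c_2\,\delta^2\log\frac1\delta.\tag{5.3}$$

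Let $u_\delta=u_E/\gamma-\delta^2=u_E-O(\delta^2)$. Since $b(u_E)=2u_E$, we have $\beta(u_\delta)\geqslant2u_\delta-O(\delta^2)$. By (5.3), $\beta(u_\delta)>T(u_\delta)$ for small $\delta$. On the other hand, $\beta(\frac15)\to\frac{12}{35}$ and $T(\frac15)\to\frac25$ as $\delta\to0$. So $\beta(\frac15)<T(\frac15)$ for small $\delta$.

Fix $\delta$ small enough for all of the above. Then $\beta(\bar u)=T(\bar u)$ for some $\bar u\in(\frac15,u_\delta)$. The Newton map sends the circle $\rho=\bar u$ into itself, and $\gamma\bar u<u_E$. Any $p_0$ on this circle satisfies (ii) and (iii). □

Theorems 3.1 and 5.1 together prove (1.3).

## 6. Application to analytic vector fields

Suppose now that $M$ and $X$ are analytic. The invariant of Dedieu *et al.* (2003) is
$$\gamma(X,p^*)=\sup_{k\geqslant2}\left\|\mathrm DX(p^*)^{-1}\frac{\mathrm D^kX(p^*)}{k!}\right\|^{\frac1{k-1}},$$
where $\mathrm D^kX$ is the $k$th covariant differential. Let $\gamma$ be a positive number with $\gamma\geqslant\gamma(X,p^*)$.

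The following lemma is known (Bittencourt & Ferreira, 2013, Lemma 15; cf. Alvarez *et al.*, 2008). We recall its proof to make clear that the injectivity radius plays no part.

LEMMA 6.1 The field $X$ satisfies the one-piece γ-condition at $p^*$ in $\mathbf B(p^*,1/\gamma)$.

*Proof.* Let $\sigma$ be a unit-speed geodesic from $p^*$, with parallel transport $P_s$, and let $v,w\in T_{p^*}M$ be unit vectors. The function
$$s\mapsto\mathrm DX(p^*)^{-1}P_s^{-1}\mathrm D^2X(\sigma(s))(P_sw,P_sv)$$
is analytic on $\mathbb R$, and its $k$th derivative at $0$ has norm at most $(k+2)!\,\gamma^{k+1}$. By the identity theorem, it equals its Taylor series for $0\leqslant s<1/\gamma$. Its norm there is at most
$$\sum_{k\geqslant0}(k+2)(k+1)\gamma^{k+1}s^k=\frac{2\gamma}{(1-\gamma s)^3}.\qquad\square$$

Combining this with Theorem 3.1, Corollary 3.1 and Theorem 4.1 gives the following.

COROLLARY 6.1 Let $p^*$ be a non-degenerate zero of an analytic vector field on a complete analytic Riemannian manifold, and let $\gamma$ be as above.

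(i) If $\gamma\,d(p_0,p^*)<u_1$, then Newton's method from $p_0$ converges quadratically to $p^*$.

(ii) If $\gamma\,d(p_0,p^*)\leqslant(18-\sqrt{274})/10$, then $d(p_n,p^*)\leqslant(\frac12)^{2^n-1}d(p_0,p^*)$ for all $n$.

(iii) If the sectional curvature is everywhere at least $-16\gamma^2$, then (i) holds with $u_E$ in place of $u_1$.

The example of Theorem 5.1 is smooth but not analytic. We therefore make no claim that the Euclidean radius fails for the invariant $\gamma(X,p^*)$.

## 7. Conclusion

Within a ball where the one-piece γ-condition holds, Newton's method converges quadratically from every point at distance less than $0.191695\ldots/\gamma$ from the zero, whatever the curvature and the injectivity radius. This constant is more than $2.3$ times the one in Theorem 1.2, and it is obtained without the three-piece condition. The optimal Euclidean radius persists when the curvature is at least $-16\gamma^2$, but not on all Hadamard surfaces. Theorem 1.1 can still give a larger radius when $K_{p^*}<8/5$ and this curvature bound fails. The exact value of the universal constant $u_*$ in (1.3) remains open.
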